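\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tcB}{\widetilde{\mathcal{B}}}
\newcommand{\tsigma}{\widetilde{\sigma}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\DD}{\mathsf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
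\newtheorem{remark}[theorem]{Remark}

\title{On the convergence of barycentric greedy algorithms\\
for fields with values in a geodesic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a closed convex subset of a Hilbert space, the greedy algorithm with signed
barycenters inherits the algebraic decay of the barycentric $N$-width. We prove a
converse for spaces of fields $L^2((0,1);X)$. Let $X$ be a complete separable
geodesic space in which finitely supported probability measures have barycenters.
Unless $X$ is isometric to a convex subset of a Hilbert space, there is a compact
set of fields whose width decays faster than every power of $N$, while the error
of every selection of snapshots decays more slowly than every power of $N$.
We then determine the rates that survive when $X$ is a compact convex ball in an
analytic Riemannian manifold, near which the squared distance is analytic and
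strongly convex. An algebraic decay of the width gives a greedy error
$O(\exp(-c\sqrt{\log N}))$, and an exponential decay gives $O(N^{-c})$. For every
such ball that is not flat, both bounds are optimal up to the value of $c$.
\end{abstract}

\maketitle

\section{Introduction}

Reduced basis methods approximate a compact set $\cT$ of solutions of a
parametrized problem from a few of its elements, called snapshots. These are
usually chosen by a greedy algorithm. In a Hilbert space this choice is justified
by a transfer of rates: if the Kolmogorov width of $\cT$ is $O(N^{-\alpha})$, then
so is the greedy error \cite{BCDDPW,DPW}.

Metric reduced-order models use barycenters in place of linear combinations
\cite{ELMV,DFM,DDEL}. Their benchmark is the barycentric width $d_N$, the smallest
error that can be reached with barycenters of $N+1$ freely chosen points and
nonnegative weights. Dusson, Marcati and Penka \cite{DMP} recently compared $d_N$
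with the error $\tsigma_N$ of the greedy algorithm in which the weights may have
either sign. In the one-dimensional $2$-Wasserstein space they proved
\begin{equation}\label{eq:transfer}
 d_N=O(N^{-\alpha})\quad\Longrightarrow\quad \tsigma_N=O(N^{-\beta})
\end{equation}
with $\beta=\alpha$. Their proof works in every closed convex subset of a Hilbert
space, and they ask what happens in general metric spaces. Signed barycenters have
been studied in several curved settings, including geodesic finite elements
\cite{GHS}, barycentric subspaces \cite{Pennec} and Wasserstein spaces
\cite{TVS,JZ}. Those works do not address \eqref{eq:transfer}.

We answer this question for the spaces
\[
 L^2(X)\coloneqq L^2((0,1);X),\qquad
 \DD(f,h)^2\coloneqq\int_0^1\dd(f(\omega),h(\omega))^2\,d\omega,
\]
of fields with values in a geodesic space $(X,\dd)$. Fields of directions,
rotations, positive definite tensors or probability distributions are of this
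kind. Piecewise constant fields form weighted products of copies of $X$, so an
estimate in $L^2(X)$ is an estimate that does not depend on the mesh. The quantile
functions used in \cite{DMP} are fields with target $X=\R$.

\subsection{A motivating example}
Let $X$ be the tree made of three unit segments with a common endpoint $o$ and with
tips $a_1,a_2,a_3$. Let $\xi_1,\dots,\xi_k\colon(0,1)\to\{0,1\}$ be independent fair
bits, and define $2k$ fields by
\[
 (p_s^+,p_s^-)=(a_1,a_1)\ \text{ where }\xi_s=1,\qquad
 (p_s^+,p_s^-)=(a_2,a_3)\ \text{ where }\xi_s=0 .
\]
A probability measure on the tips has barycenter $o$ when no tip has mass larger
than $1/2$. For $s\ne t$, the barycenter $f_{st}$ of $p_s^\pm,p_t^\pm$ with equal
weights is therefore $a_1$ where $\xi_s\xi_t=1$, and $o$ elsewhere. On the set where
$\xi_s$ and $\xi_t$ are the only nonzero bits, all the other fields $f_{s't'}$ equal
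$o$, and so do their signed barycenters. Thus $\cT=\{f_{st}\}$ satisfies
\[
 d_{2k-1}=0,\qquad\text{but}\qquad \tsigma_N>0\quad\text{whenever }N+1<\tbinom k2 .
\]
In a Hilbert space, $d_n=0$ would imply $\tsigma_n=0$. Here the barycenter map
multiplies its inputs, and the resulting products cannot be recovered from one
another. We shall see that every target which is not a convex subset of a Hilbert
space has such interactions, of arbitrarily high order.

\subsection{Main contributions}
Our results are the following.
\begin{enumerate}[(i)]
\item Let $X$ be a complete separable geodesic space in which finitely supported
probability measures have barycenters. If \eqref{eq:transfer} holds in $L^2(X)$ for
a single pair $\alpha,\beta>0$, then $X$ is isometric to a closed convex subset of a
Hilbert space (Theorem~\ref{thm:dichotomy}). Together with \cite{DMP}, this shows
that either every algebraic rate is transferred without loss, or no algebraic
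greedy rate is guaranteed. No smoothness or curvature bound is assumed.

\item Let $X$ be a compact convex ball in an analytic Riemannian manifold, near
which $\dd^2$ is analytic and strongly convex (Definition~\ref{def:regular}). Then
every weak greedy sequence in $L^2(X)$ satisfies
\[
 \tsigma_N\le C\,(d_k+\theta^j)\qquad\text{for }N\ge j\tbinom{k+j}{j},
\]
where $\theta\in(0,1)$ depends only on $X$ (Theorem~\ref{thm:upper}). This gives
$\tsigma_N=O(e^{-cL(N)})$, with $L$ as in Table~\ref{tab:rates}.

\item For every such ball that is not flat, each row of the table is optimal up
to the value of $c$ (Theorem~\ref{thm:sharp}). The sign and the size of the
curvature affect only the constants.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Decay of the width $d_N$ & $L(N)$\\
\midrule
$O(N^{-\alpha})$, $\alpha>0$ & $\sqrt{\log N}$\\
$O(\exp(-c_1N^{\alpha}))$, $c_1>0$, $0<\alpha<1$ & $\log N/\log\log N$\\
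$O(\exp(-c_1N))$, $c_1>0$ & $\log N$\\
\bottomrule
\end{tabular}
\medskip
\caption{The function $L$ in Theorems~\ref{thm:upper} and~\ref{thm:sharp}.}
\label{tab:rates}
\end{table}

The lower bounds hold for every selection of snapshots and for weights of any size.
All three statements concern $L^2(X)$. They do not decide whether
\eqref{eq:transfer} holds inside a given space $X$, where a curved space may well
satisfy it (Remark~\ref{rem:single}).

The proof of (i) studies sets of signed weights that recover one vertex of every
cube of barycenters. Such weights lead to a finite difference equation for the
barycenter map. If they exist at all orders, squared distances to barycenters are
polynomials in the weights, and this forces a Hilbert geometry. Otherwise, a random
construction produces many fields that are hard to approximate from one another.
For (ii) we combine a variant of the Kuratowski embedding with the determinant
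argument of \cite{DPW,DMP}. The use of holomorphy to bound linear widths is in the
spirit of \cite{CD}.

\subsection{Structure of the paper and notation}
Section~\ref{sec:bary} contains the geometric part of the argument.
Section~\ref{sec:widths} defines the widths and greedy errors, and sets up the
construction used for all lower bounds. The main theorems are stated and proved in
Section~\ref{sec:rates}. One algebraic lemma is proved in Appendix~\ref{app}.

We write $[j]=\{1,\dots,j\}$. Geodesics are minimizing, have constant speed and are
parametrized on $[0,1]$. Functions on $(0,1)$ are regarded as random variables. The
letters $c,C$ denote positive constants that may change from line to line.

\section{Signed barycenters}\label{sec:bary}

\subsection{Definitions and first properties}
Let $\cM_s$ be the set of finitely supported signed measures on $X$ of total mass
$s$. For a finite set $Y\subset X$, let $\Delta(Y)$ be the simplex of probability
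measures on $Y$. For a finitely supported signed measure $m$, put
\[
 F_m(x)\coloneqq\int\dd(x,y)^2\,dm(y).
\]

\begin{definition}[Barycenters]
A barycenter of $m\in\cM_1$ is a global minimizer of $F_m$ on $X$. We denote by
$\tcB(x_0,\dots,x_N)$ the set of all barycenters of the measures
$\sum_i\lambda_i\delta_{x_i}$ with $\lambda_i\in\R$ and $\sum_i\lambda_i=1$. The
subset obtained with $\lambda_i\ge0$ is $\cB(x_0,\dots,x_N)$. The same definitions
are used in $(L^2(X),\DD)$.
\end{definition}

When barycenters exist and are unique, these are the sets of \cite{DMP}. Throughout
the paper we assume that
\begin{equation}\tag{H}\label{eq:H}
\begin{gathered}
 X\text{ is a complete separable geodesic space, and every finitely}\\
 \text{supported probability measure on $X$ has at least one barycenter.}
\end{gathered}
\end{equation}
We call $X$ \emph{Hilbertian} if it is isometric to a closed convex subset of a
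Hilbert space.

\begin{lemma}\label{lem:pointwise}
A field $f\in L^2(X)$ is a barycenter of $\sum_i\lambda_i\delta_{f_i}$ if and only
if $f(\omega)$ is a barycenter of $\sum_i\lambda_i\delta_{f_i(\omega)}$ for almost
every $\omega$.
\end{lemma}

\begin{proof}
The functional on $L^2(X)$ is the integral of the pointwise functionals, so the
condition is sufficient. If it fails, then by separability some fixed $x\in X$ gives
a strictly smaller value than $f(\omega)$ on a set of positive measure. Replacing
$f$ by $x$ on that set decreases the integral.
\end{proof}

\begin{lemma}\label{lem:two}
Let $g$ be a geodesic from $a$ to $p$, let $\ell=\dd(a,p)$, and let
$m=(1-t)\delta_a+t\delta_p$. If $t\in[0,1]$, then $g(t)$ is a barycenter of $m$ and
$\min F_m=t(1-t)\ell^2$. If $t\in(-\infty,1/2]$, every barycenter of $m$ is at
distance at least $\ell/2$ from $p$.
\end{lemma}

\begin{proof}
With $u=\dd(x,a)$ and $v=\dd(x,p)$ we have $u+v\ge\ell$ and
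\[
 F_m(x)=(1-t)u^2+tv^2=t(1-t)(u+v)^2+\bigl((1-t)u-tv\bigr)^2 .
\]
For $t\in[0,1]$ this gives the first claim, and shows that $v=(1-t)\ell$ at every
minimizer. For $t<0$, the inequality $F_m(x)\le F_m(a)=t\ell^2$ implies $v\ge\ell$.
\end{proof}

\subsection{Exact rules}\label{sec:rules}
In this subsection we suppose that every finitely supported probability measure $m$
has a unique barycenter $b(m)$. On each simplex $\Delta(Y)$ the map $b$ is bounded.
Its graph is closed, so it is a Borel map \cite[Theorem~14.12]{Kechris}.

\begin{definition}[Cubes and exact rules]
A $j$-cube is a list $(m_i^0,m_i^1)_{i\in[j]}$ of pairs of finitely supported
probability measures. Its vertices are the points
\[
 y_A\coloneqq b\Bigl(\frac1j\sum_{i\in A}m_i^1+\frac1j\sum_{i\notin A}m_i^0\Bigr),
 \qquad A\subset[j].
\]
A real vector $w=(w_A)_{A\subset[j]}$ is an exact rule if, for every $j$-cube, the
vertex $y_\emptyset$ minimizes
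\begin{equation}\label{eq:rule}
 x\longmapsto\sum_{A\subset[j]}w_A\,\dd(x,y_A)^2 .
\end{equation}
For any vector $w$ we write $\widehat w_A\coloneqq\sum_{B\supset A}w_B$.
\end{definition}

In a Hilbert space, the identity $y_\emptyset=y_A+y_{[j]\setminus A}-y_{[j]}$ gives
exact rules with $\widehat w_{[j]}\ne0$. The next proposition says that nothing
similar is possible in other spaces.

\begin{proposition}\label{prop:rules}
If $X$ is not Hilbertian, there is $\tau_0\in(0,1)$ such that, for every $j$, every
exact rule satisfies $\widehat w_A=0$ whenever $|A|\ge\tau_0 j$.
\end{proposition}

We need two lemmas. The first is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rigid}
Suppose that there is $q\in\N$ such that, for every finite $Y\subset X$ and every
$\nu\in\cM_0$ supported in $Y$, the function $m\mapsto F_\nu(b(m))$ is a polynomial
of degree less than $q$ on $\Delta(Y)$. Then $X$ is Hilbertian.
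\end{lemma}

The second lemma extracts polynomials from an exact rule. Minimality alone gives
only inequalities. We obtain equations by moving $y_\emptyset$ along a geodesic, and
then isolate one term by taking differences, as in the classical treatment of
Fr\'echet's functional equation.

\begin{lemma}\label{lem:poly}
Let $w$ be an exact rule with $\widehat w_A\ne0$, where $q\coloneqq|A|\ge1$, and put
$\tau=q/j$. Let $g$ be a geodesic starting at $a$, let $s\in[0,\tau]$, and let
$Y\ni a$ be finite. Then
\[
 h_s(m)\coloneqq\dd(g(s),b(m))^2-\dd(a,b(m))^2
\]
is a polynomial of degree less than $q$ on $\{m\in\Delta(Y):m(\{a\})\ge1-\tau\}$.
\end{lemma}

\begin{proof}
We use cubes with $m_i^0=m_i^1=\delta_a$ for $i\notin A$. Their vertex $y_B$ depends
only on $B\cap A$. Grouping terms, \eqref{eq:rule} becomes
$\sum_{B\subset A}w'_B\,\dd(x,y_B)^2$, with $w'_A=\widehat w_A$.

Fix the measures $m_i^1$ for $i\in A$. For $u\in(0,1)^A$, take
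$m_i^0=(1-u_i)\delta_a+u_i\delta_{g(1)}$. By Lemma~\ref{lem:two},
\[
 y_\emptyset=g(\bar u),\qquad \bar u\coloneqq\frac1j\sum_{i\in A}u_i .
\]
We claim that, for almost every $u$, each Lipschitz function
$t\mapsto\dd(g(t),y_B)^2$ is differentiable at $t=\bar u$. This is clear for
$B=\emptyset$. If $i\in B$, then varying $u_i$ moves $\bar u$ and leaves $y_B$
fixed. The exceptional set is therefore null on every line parallel to the $i$th
axis. It is Borel because $b$ is Borel, and the claim follows from Fubini's theorem.
Since $w$ is exact, we obtain
\begin{equation}\label{eq:firstorder}
 \sum_{B\subset A}w'_B\,\frac{d}{dt}\Big|_{t=\bar u}\dd(g(t),y_B)^2=0
 \qquad\text{for almost every }u .
\end{equation}

Now fix $\mu,\mu'\in\Delta(Y)$. Apply \eqref{eq:firstorder} to the $2^q$ choices
$m_i^1\in\{\mu,\mu'\}$, $i\in A$, and add the results with sign $(-1)^l$, where $l$
is the number of occurrences of $\mu'$. If $B\ne A$, then $y_B$ does not depend on
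$m_i^1$ for $i\in A\setminus B$, so these terms cancel. What remains is
$\widehat w_A\,\Gamma'(\bar u)=0$, where
\[
 \Gamma(t)=\sum_{l=0}^q(-1)^l\binom ql\dd(g(t),b(\mu_l))^2,\qquad
 \mu_l=(1-\tau)\delta_a+\tau\Bigl(\mu+\frac lq(\mu'-\mu)\Bigr).
\]
The image of Lebesgue measure under $u\mapsto\bar u$ has a positive density on
$(0,\tau)$. As $\Gamma$ is Lipschitz, it is constant on $[0,\tau]$. Hence
\[
 \sum_{l=0}^q(-1)^l\binom ql h_s(\mu_l)=\Gamma(s)-\Gamma(0)=0 .
\]
Thus all $q$th differences of $h_s$ vanish on the simplex in the statement. A
bounded function on a compact interval whose $q$th differences all vanish is a
polynomial of degree less than $q$ \cite{Whitney}. So $h_s$ is such a polynomial on
every segment of the simplex. By interpolation in each coordinate, it agrees with a
polynomial on a small box in the interior. Using segments that pass through the box,
we see that it agrees with this polynomial everywhere, and that the total degree is
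less than $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Suppose that no such $\tau_0$ exists. Then Lemma~\ref{lem:poly} applies with values
of $\tau$ arbitrarily close to $1$. Let $q$ be the value of $|A|$ for one fixed rule
with $\tau\ge1/2$.

Let $g$ be a geodesic from $a$ to $p$, with $a,p\in Y$. The simplices in
Lemma~\ref{lem:poly} increase with $\tau$ and have nonempty interior in $\Delta(Y)$.
Hence, for each $s<1$, the function $h_s$ is a polynomial on
\[
 \Delta_a(Y)\coloneqq\{m\in\Delta(Y):m(\{a\})>0\}.
\]
For $s=1/2$ its degree is less than $q$. Subtracting the same statement for the
reversed geodesic, we find that $\dd(p,b(m))^2-\dd(a,b(m))^2$ is a polynomial of
degree less than $q$ in the interior of $\Delta(Y)$.

This holds for every pair of points and every finite set containing them. Applied to
the pair $a,g(s)$ and the set $Y\cup\{g(s)\}$, it shows that the polynomial $h_s$ has
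degree less than $q$ for every $s<1$. Letting $s\to1$, we conclude that $h_1$ is a
polynomial of degree less than $q$ on $\Delta_a(Y)$. So is
\[
 F_\nu(b(m))=\sum_{p\in Y}\nu(\{p\})\bigl(\dd(p,b(m))^2-\dd(a,b(m))^2\bigr)
\]
for every $\nu\in\cM_0$ supported in $Y$. The sets $\Delta_a(Y)$, $a\in Y$, cover
$\Delta(Y)$, and each contains its interior. The hypothesis of
Lemma~\ref{lem:rigid} therefore holds, and $X$ is Hilbertian.
\end{proof}

\section{\texorpdfstring{$N$}{N}-widths and greedy schemes}\label{sec:widths}

\subsection{Widths and greedy errors}
Let $\cT\subset L^2(X)$ be compact and nonempty. We use the width and the greedy
scheme of \cite{DMP}, together with the error of the best selection of snapshots.

\begin{definition}
The barycentric width and the best snapshot error are
\begin{align*}
 d_N&\coloneqq\inf_{p_0,\dots,p_N\in L^2(X)}\ \sup_{f\in\cT}\
      \dist\bigl(f,\cB(p_0,\dots,p_N)\bigr),\\
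 \te_N&\coloneqq\inf_{f_0,\dots,f_N\in\cT}\ \sup_{f\in\cT}\
      \dist\bigl(f,\tcB(f_0,\dots,f_N)\bigr).
\end{align*}
A sequence $(f_i)_{i\ge0}\subset\cT$ is weak greedy with constant $\gamma\in(0,1]$
if, for all $N\ge0$,
\[
 \dist\bigl(f_{N+1},\tcB(f_0,\dots,f_N)\bigr)\ge\gamma\tsigma_N,\qquad
 \tsigma_N\coloneqq\max_{f\in\cT}\dist\bigl(f,\tcB(f_0,\dots,f_N)\bigr).
\]
\end{definition}

All three sequences are nonincreasing, and $\te_N\le\tsigma_N$. Our lower bounds
are assembled from finite sets.

\begin{definition}
A $(K,n,\delta)$-family is a nonempty finite set $\cF\subset L^2(X)$ with two
properties. It is contained in $\cB(p_1,\dots,p_K)$ for some fields $p_1,\dots,p_K$.
For every selection of at most $n$ members of $\cF$, some member is at distance at
least $\delta$ from all signed barycenters of the selection.
\end{definition}

\begin{lemma}\label{lem:glue}
Fix $o\in X$. For $l\ge1$, let $\cF_l$ be a $(K_l,n_l,\delta_l)$-family whose members
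take values in the closed ball $\overline B(o,R_l)$, where $R_l\ge1$. Let $a_l>0$
satisfy $\sum_la_l^2R_l^2\le1$. Then there is a compact set $\cT\subset L^2(X)$ such
that, for every $l$,
\[
 d_N\le2\sup_{i>l}a_iR_i\quad\text{if }N\ge K_1+\dots+K_l,\qquad
 \te_N\ge a_l\delta_l\quad\text{if }N<n_l .
\]
\end{lemma}

\begin{proof}
Choose disjoint intervals $I_l\subset(0,1)$ of lengths $a_l^2$, and transfer $\cF_l$
to $I_l$ by an affine change of variable. Let $f_*\in L^2(X)$ equal a fixed member of
$\cF_l$ on each $I_l$, and $o$ elsewhere. Let $\cT_l$ consist of the fields that equal
a member of $\cF_l$ on $I_l$ and $f_*$ outside $I_l$. This finite set contains $f_*$
and lies within distance $2a_lR_l$ of it. Hence $\cT=\bigcup_l\cT_l$ is compact.

Transfer the $K_l$ generators of $\cF_l$ to $I_l$ and extend them by $f_*$. By
Lemma~\ref{lem:pointwise} they generate $\cT_l$. Taking the generators of
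$\cT_1,\dots,\cT_l$ together gives the first bound. The restriction to $I_l$ of any
element of $\cT$ belongs to $\cF_l$, and barycenters restrict to barycenters. This
gives the second bound.
\end{proof}

\subsection{Families built from cubes}\label{sec:cubes}
Suppose again that probability measures have unique barycenters. Fix $k\ge2$ and a
list of $G$ $j$-cubes, with vertices $y_A^1,\dots,y_A^G$. Write all the measures in
these cubes in the form $\sum_{u=1}^U\pi_u\delta_{x_u}$, with one common probability
vector $\pi$ and with repetitions allowed among the $x_u$. For instance, one can take
for $\pi$ the weights of the product of all these measures.

On $(0,1)$, take a uniform index $\iota\in[G]$ and fair bits $\xi_{i,s}$, for
$i\in[j]$ and $s\in[k]$, all independent. For a word $S=(s_1,\dots,s_j)\in[k]^j$, set
\begin{equation}\label{eq:fS}
 A(S)\coloneqq\{i:\xi_{i,s_i}=1\},\qquad f_S\coloneqq y^{\iota}_{A(S)} .
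\end{equation}
Let $p_{i,s,u}$ be the field equal to the $u$th atom of the measure
$m_i^{\xi_{i,s}}$ of cube number $\iota$. Then $f_S$ is the barycenter of the fields
$p_{i,s_i,u}$ with weights $\pi_u/j$. Thus \emph{$jkU$ fields generate all the $f_S$
with nonnegative weights}.

Let $\mathcal S\subset[k]^j$, and let $f$ be a signed barycenter of
$(f_S)_{S\in\mathcal S}$ with weights $\lambda_S$. By Lemma~\ref{lem:pointwise}, the
value of $f$ almost surely minimizes \eqref{eq:rule} for cube number $\iota$ and for
the random vector
\begin{equation}\label{eq:w}
 w_A=\sum_{S\in\mathcal S:\ A(S)=A}\lambda_S .
\end{equation}
We say that a vector $w$ is \emph{$\delta$-detected} if, for at least one cube in the
list, \eqref{eq:rule} has no minimizer at distance less than $\delta$ from
$y_\emptyset$.

For $S^*\notin\mathcal S$, let $\PP^*$ be the probability conditioned on
$A(S^*)=\emptyset$. This event has probability $2^{-j}$, and on it
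$f_{S^*}=y^\iota_\emptyset$. Since $\iota$ is independent of the bits,
\begin{equation}\label{eq:detect}
 \DD(f,f_{S^*})^2\ge\frac{\delta^2}{2^jG}\,\PP^*(w\text{ is $\delta$-detected}).
\end{equation}
Under $\PP^*$ the bits $\xi_{i,s_i^*}$ vanish, and the others remain independent and
fair. We shall bound the probability in \eqref{eq:detect} with a standard consequence
of hypercontractivity.

\begin{lemma}\label{lem:bonami}
Let $P$ be a real polynomial of degree at most $j$ in independent fair bits. Then
$\PP(|P|\ge\|P\|_2/2)\ge9^{-j}/2$. If $\EE P=0$, then also $\PP(P\le0)\ge9^{-j}/4$.
\end{lemma}

\begin{proof}
We may assume $P\ne0$. Bonami's inequality states that
$\|P\|_4^4\le9^j\|P\|_2^4$ \cite[Section~9.1]{ODonnell}. The first claim follows from
the Paley--Zygmund inequality for $P^2$. H\"older's inequality gives
$\|P\|_1\ge3^{-j}\|P\|_2$. If $\EE P=0$, then
$\|P\|_1=2\,\EE\max(-P,0)\le2\|P\|_2\,\PP(P\le0)^{1/2}$, and the second claim follows.
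\end{proof}

\section{Comparison of rates of convergence}\label{sec:rates}

\subsection{Geodesic targets}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $X$ satisfy \eqref{eq:H}.
\begin{enumerate}[(a)]
\item If $X$ is Hilbertian, then $d_N=O(N^{-\alpha})$ implies
$\tsigma_N=O(N^{-\alpha})$, for every $\alpha>0$, every compact $\cT\subset L^2(X)$
and every weak greedy sequence.
\item If $X$ is not Hilbertian, there is a compact set $\cT\subset L^2(X)$ such that
\[
 \lim_{N\to\infty}N^\alpha d_N=0\quad\text{and}\quad
 \lim_{N\to\infty}N^\beta\te_N=\infty\qquad\text{for all }\alpha,\beta>0 .
\]
\end{enumerate}
\end{theorem}

If $X$ is Hilbertian, so is $L^2(X)$. Part (a) is therefore
\cite[Theorem~4.1 and Remark~4.4]{DMP}, and our contribution is part (b).

\begin{remark}
Part (b) applies to every compact geodesic space that is not Hilbertian, and to every
separable Hadamard space that is not Hilbertian; see \cite{Sturm} for barycenters in
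the latter. It applies to the target $\mathcal P_2(\R^d)$ for $d\ge2$, where
barycenters exist \cite{AC} and geodesics are not unique. It also applies to
separable reflexive Banach spaces other than Hilbert spaces, and to the
$p$-Wasserstein space on the line for $1<p<\infty$, $p\ne2$, which is a closed convex
cone in $L^p(0,1)$. In normed spaces we keep the definition of barycenters by
minimization. Their identification with affine combinations, which \cite{DMP} states
for Banach spaces, is valid for Hilbert norms but not for general norms.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:dichotomy}}
We first construct families whose size is an arbitrary power of the number of
generators.

\begin{proposition}\label{prop:families}
Suppose that $X$ is not Hilbertian, and fix $o\in X$. For every $r\in\N$ there is
$C_r\in\N$ such that, for every integer $k\ge C_r$, there is a
$(C_rk,\,k^r,\,1/C_r)$-family with values in $\overline B(o,C_r)$.
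\end{proposition}

\begin{proof}
Suppose first that some finitely supported probability measure has two barycenters
$a\ne p$. Every field with values in $\{a,p\}$ is then a barycenter of the constant
fields given by its atoms. Take $k^r+1$ independent fields that are uniformly
distributed on $\{a,p\}$. A selection of at most $k^r$ of them omits one, say $f$.
For any fixed weights, the total weight that the selected fields place on $p$ is
independent of $f$. By Lemma~\ref{lem:two} and its version with $a$ and $p$
exchanged, with probability at least $1/2$ the value of $f$ is at distance at least
$\dd(a,p)/2$ from every pointwise barycenter. The error is thus at least
$\dd(a,p)/\sqrt8$, which proves the proposition in this case.

From now on probability measures have unique barycenters. Take $\tau_0$ from
Proposition~\ref{prop:rules}, and fix $j>r$ with $j-r\ge\tau_0j$. Let $k>2^j$ and
$|\mathcal S|\le k^r$. At most $k^r2^jk^{j-r-1}<k^j$ words agree with some word of
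$\mathcal S$ in more than $r$ positions. We can therefore choose a word $S^*$ that
differs from each $S\in\mathcal S$ in at least $j-r$ positions.

\emph{Step 1: a coefficient of high order is large.} We claim that there is $c_j>0$,
depending only on $j$, such that for all weights $\lambda_S$ the vector \eqref{eq:w}
satisfies
\begin{equation}\label{eq:top}
 \PP^*\Bigl(\max_{|A|\ge j-r}|\widehat w_A|\ge c_j|w|_1\Bigr)\ge\frac{9^{-j}}4,
 \qquad |w|_1\coloneqq\sum_A|w_A| .
\end{equation}
We have $\widehat w_A=\sum_S\lambda_S\prod_{i\in A}\xi_{i,s_i}$. For $D\subset[j]$, let
$P_D$ be the sum of $\lambda_S\prod_{i\in D}\xi_{i,s_i}$ over the words
$S\in\mathcal S$ that differ from $S^*$ exactly on $D$. Then $P_D=0$ for $|D|<j-r$,
and $\PP^*$-almost surely
\begin{equation}\label{eq:cond}
 \widehat w_A=\sum_{D\supset A}2^{|D\setminus A|}\,
 \EE^*\bigl[P_D\bigm|\xi_{i,s}:\ i\in A,\ s\in[k]\bigr].
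\end{equation}
Let $Z=\max_{|A|\ge j-r}\|\widehat w_A\|_2$, with norms taken under $\PP^*$. The term
$D=A$ in \eqref{eq:cond} is $P_A$, so
\[
 \|P_A\|_2\le Z+2^j\sum_{D\supsetneq A}\|P_D\|_2\qquad\text{for }|A|\ge j-r .
\]
By downward induction, $\|P_D\|_2\le CZ$ for all $D$, with $C$ depending only on $j$.
Equation \eqref{eq:cond} and inclusion--exclusion then give $\EE^*|w|_1\le CZ$. In
particular $Z>0$, because $|w|_1\ge1$. By Lemma~\ref{lem:bonami}, the maximum in
\eqref{eq:top} is at least $Z/2$ with probability at least $9^{-j}/2$. By Markov's
inequality, $|w|_1>4\cdot9^jCZ$ with probability at most $9^{-j}/4$. This proves
\eqref{eq:top}.

\emph{Step 2: choice of the cubes.} The set
\[
 \mathcal W\coloneqq\Bigl\{w:\ |w|_1=1,\ \max_{|A|\ge j-r}|\widehat w_A|\ge c_j\Bigr\}
\]
is compact, and by Proposition~\ref{prop:rules} it contains no exact rule. For each
$w\in\mathcal W$ there are thus a cube and a point at which \eqref{eq:rule} is
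strictly smaller than at $y_\emptyset$. This strict inequality persists for nearby
vectors $w$, and for evaluation points near $y_\emptyset$. By compactness, there are a
finite list of cubes and a number $\delta>0$ such that every positive multiple of an
element of $\mathcal W$ is $\delta$-detected. The list and $\delta$ depend only on $X$
and $r$.

With this list, the fields \eqref{eq:fS} have $jkU$ generators and take values in a
finite set that does not depend on $k$. By \eqref{eq:detect} and \eqref{eq:top}, the
squared distance from $f_{S^*}$ to any signed barycenter of the selection is at least
$\delta^2/(4\cdot18^jG)$. It remains to take $C_r$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Choose a nondecreasing sequence of integers $r_l\ge1$ with $r_{l+1}\le r_l+1$, tending
to infinity so slowly that $C_{r_l^2}\le2^l$ for all large $l$. We use only these $l$.
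Proposition~\ref{prop:families} with $r=r_l^2$ and $k=2^l$ gives a
$(4^l,\,2^{lr_l^2},\,2^{-l})$-family with values in $\overline B(o,2^l)$. Apply
Lemma~\ref{lem:glue} with $a_l=2^{-l(r_l+1)}$. For large $l$ we obtain
\begin{align*}
 d_N&\le2\cdot2^{-lr_l} &&\text{if }4^{l+1}\le N<4^{l+2},\\
 \te_N&\ge2^{-l(r_l+2)} &&\text{if }2^{(l-1)r_{l-1}^2}\le N<2^{lr_l^2}.
\end{align*}
Since $r_l\to\infty$, the first line shows that $d_N$ decays faster than every power
of $N$. The second shows that $\te_N\ge N^{-o(1)}$.
\end{proof}

\subsection{Analytic Riemannian targets}
We now determine how much of the rate is retained when the target is analytic.

\begin{definition}\label{def:regular}
A regular ball is a compact ball $X=\overline B(o,R)$, $R>0$, in a finite-dimensional
real-analytic Riemannian manifold, such that some open ball $B'=B(o,R')$ with $R'>R$
has the following properties. Any two points of $B'$ are joined by a unique minimizing
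geodesic, which lies in $B'$. The function $\dd^2$ is real-analytic on $B'\times B'$.
For every $y\in B'$, the Hessian of $\dd(\cdot,y)^2$ is positive definite on $B'$.
\end{definition}

Every sufficiently small ball is regular. So is every ball in hyperbolic space or in
the positive definite matrices with the affine-invariant metric, and every cap of
radius less than $\pi/4$ in the unit sphere. Small Wasserstein balls of nondegenerate
Gaussian measures on $\R^d$ give further examples, which are not flat for $d\ge2$
\cite{Takatsu}.

A regular ball is geodesically convex and satisfies \eqref{eq:H}. Barycenters are
always minimizers over $X$. For a probability measure $m$ on $X$, the function $F_m$
is strictly convex, and $b(m)$ is its unique critical point in $X$, as in
\cite{Karcher}. Indeed, $-\nabla F_m(x)=2\int\exp_x^{-1}y\,dm(y)$ lies in the tangent
cone of $X$ at $x$, so it must vanish at a minimizer.

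\begin{theorem}[Greedy rate for analytic targets]\label{thm:upper}
Let $X$ be a regular ball. There are $C>0$ and $\theta\in(0,1)$, depending only on
$X$, such that for every compact $\cT\subset L^2(X)$, every weak greedy sequence with
constant $\gamma$, and all $j,k\ge1$,
\begin{equation}\label{eq:upper}
 \tsigma_N\le\frac C\gamma\,(d_k+\theta^j)\qquad\text{whenever }N\ge j\binom{k+j}{j}.
\end{equation}
In particular, if $d_N$ decays as in a row of Table~\ref{tab:rates}, then
$\tsigma_N=O(e^{-cL(N)})$ for some $c>0$.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
We work in normal coordinates at $o$. Fix $R''\in(R,R')$. Let $\cH$ be a Sobolev space
$H^s(B(o,R''))$ whose order is large enough for it to embed into the Lipschitz
functions, and define
\[
 \Phi\colon X\to\cH,\qquad \Phi(y)\coloneqq\dd(\cdot,y)^2 .
\]
This map is Lipschitz. It extends to a bounded holomorphic map from a complex
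neighborhood $\mathcal O$ of $X$ into the complexification of $\cH$. For a field $f$,
we write $\Phi f\in L^2((0,1);\cH)$ for the composition.

The first lemma bounds the barycentric error by a linear one, with a constant that
does not depend on the weights.

\begin{lemma}\label{lem:lift}
For all $f,f_0,\dots,f_N\in L^2(X)$,
\[
 \dist\bigl(f,\tcB(f_0,\dots,f_N)\bigr)\le
 C\dist\bigl(\Phi f,\aff\{\Phi f_0,\dots,\Phi f_N\}\bigr).
\]
\end{lemma}

\begin{proof}
Let $x$ be a barycenter of $m=\sum_i\lambda_i\delta_{y_i}\in\cM_1$, let $y\in X$, and
put $u=\Phi(y)-\sum_i\lambda_i\Phi(y_i)$. Since $F_m(x)\le F_m(y)$,
\[
 \dd(x,y)^2=u(x)-u(y)+F_m(x)-F_m(y)\le C\|u\|_\cH\,\dd(x,y).
\]
Hence $\dd(x,y)\le C\|u\|_\cH$. As $X$ is compact, for any weights the pointwise
barycenters of $f_0,\dots,f_N$ admit a measurable selection. Apply the last inequality
to this selection, square, integrate, and take the infimum over the weights.
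\end{proof}

The second lemma approximates a lifted barycentric simplex by polynomials in the
weights. Its constants do not depend on the number of vertices.

\begin{lemma}\label{lem:holo}
There are $C>0$ and $\theta\in(0,1)$ with the following property. For all
$p_0,\dots,p_k\in L^2(X)$ and $j\ge1$, there is a subspace of $L^2((0,1);\cH)$ of
dimension at most $\binom{k+j}j$ that lies within distance $C\theta^j$ of $\Phi f$ for
every $f\in\cB(p_0,\dots,p_k)$.
\end{lemma}

\begin{proof}
Let $m=\sum_{l=0}^k\lambda_l\delta_{x_l}$ be a probability measure on $X$. The curve
$\phi(t)=b((1-t)\delta_o+tm)$ is continuous on $[0,1]$, by uniqueness and compactness.
The point $x=\phi(t)$ solves
\begin{equation}\label{eq:crit}
 \partial_x\dd(x,o)^2+\sum_{l=0}^kt\lambda_l
 \bigl(\partial_x\dd(x,x_l)^2-\partial_x\dd(x,o)^2\bigr)=0 .
\end{equation}
The left-hand side is holomorphic in $(x,t)$ on a fixed complex neighborhood of
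$X\times[0,1]$. It is bounded there independently of $m$, because
$\sum_l|\lambda_l|=1$. Its derivative in $x$ at $(\phi(t),t)$ is the Hessian of
$F_{(1-t)\delta_o+tm}$ at a critical point, so it is uniformly positive definite.

The holomorphic implicit function theorem thus extends $\phi$ to a disc of fixed
radius $\varepsilon$ around each point of $[0,1]$, with values in $\mathcal O$. These
extensions agree on overlaps. Consequently $\Phi\circ\phi$ is holomorphic and bounded
by $C$ on $\mathcal U=\{t\in\mathbb C:\dist(t,[0,1])<\varepsilon\}$, where
$\varepsilon$ and $C$ depend only on $X$.

Equation \eqref{eq:crit} depends on $t$ and $\lambda$ only through $t\lambda$. Hence
the $i$th Taylor coefficient of $\Phi\circ\phi$ at $0$ is a homogeneous polynomial of
degree $i$ in $\lambda$, with coefficients in $\cH$ that depend continuously on
$x_0,\dots,x_k$. Let $\psi$ map the unit disc conformally onto $\mathcal U$, with
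$\psi(0)=0$ and $\theta\coloneqq\psi^{-1}(1)\in(0,1)$. Then
\[
 \Phi(\phi(\psi(\zeta)))=\sum_{i\ge0}\zeta^iP_i(\lambda),
\]
where $P_i$ is a polynomial of degree at most $i$. Cauchy's estimate gives
$\|P_i(\lambda)\|\le C$. Setting $\zeta=\theta$, we obtain
\[
 \Bigl\|\Phi(b(m))-\sum_{i\le j}\theta^i\operatorname{Re}P_i(\lambda)\Bigr\|_\cH
 \le C\theta^j .
\]
Substitute $x_l=p_l(\omega)$ and $\lambda_0=1-\lambda_1-\dots-\lambda_k$. The sum
becomes a polynomial of degree at most $j$ in $k$ variables. Its $\binom{k+j}j$
coefficients belong to $L^2((0,1);\cH)$ and span the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $J=\binom{k+j}j$ and $n=N+1>jJ$. Let $v_i=\Phi f_i-\Phi f_0$ for $i\in[n]$, and let
$s_1\ge\dots\ge s_n$ be the singular values of the operator with columns
$v_1,\dots,v_n$. By Lemma~\ref{lem:lift}, the distance from each $v_i$ to the span of
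the previous ones is at least $c\gamma\tsigma_N$. Gram--Schmidt orthogonalization gives
\[
 (c\gamma\tsigma_N)^{2n}\le\prod_{i=1}^ns_i^2 .
\]
Choose $p_0,\dots,p_k$ whose barycenters approximate $\cT$ within $d_k+\theta^j$. Since
$\Phi$ is Lipschitz, Lemma~\ref{lem:holo} shows that all the $v_i$ lie within
$\eta\coloneqq C(d_k+\theta^j)$ of one subspace of dimension at most $J$. Here we take
$C\ge1$. Therefore $\sum_{i>J}s_i^2\le n\eta^2$, while $\sum_is_i^2\le Cn$. By the
inequality of arithmetic and geometric means,
\[
 \prod_{i=1}^ns_i^2\le\Bigl(\frac{Cn}J\Bigr)^J\Bigl(\frac{n\eta^2}{n-J}\Bigr)^{n-J}
 \le(2C)^n\eta^{2(n-J)} .
\]
As $J/n<1/j$ and $\eta\ge\theta^j$, we have $\eta^{1-J/n}\le\eta/\theta$. This proves
\eqref{eq:upper}.

For the three rows of Table~\ref{tab:rates}, take $k=2^j$,
$k=\lceil j^{1/\alpha}\rceil$ and $k=j$, respectively. In each case
$d_k+\theta^j\le Ce^{-cj}$. For $j\ge2$, the number $j\binom{k+j}j$ is at most
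$e^{Cj^2}$, $e^{Cj\log j}$ and $e^{Cj}$, respectively. We may therefore apply
\eqref{eq:upper} with $j\ge cL(N)$ when $N$ is large.
\end{proof}

\begin{remark}\label{rem:single}
The proof of Lemma~\ref{lem:holo} also applies to $t\mapsto\Phi(ty)$, for $y\in X$. It
shows that $\Phi(X)$ lies within $C\theta^j$ of a space of dimension at most
$\binom{\dim X+j}j$. Inside a regular ball itself, the greedy error of every compact
set therefore decays faster than every power of $N$. So one cannot replace $L^2(X)$ by
$X$ in Theorem~\ref{thm:dichotomy}.
\end{remark}

\subsubsection{Sharpness of the convergence rates}

\begin{theorem}\label{thm:sharp}
Let $X$ be a regular ball on which the curvature tensor does not vanish identically.
For each row of Table~\ref{tab:rates} and each value of its parameters, there are a
compact set $\cT\subset L^2(X)$ with that decay of $d_N$ and a constant $C$ such that
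\[
 \te_N\ge e^{-CL(N)}\qquad\text{for all large }N .
\]
\end{theorem}

We replace the compactness argument in Proposition~\ref{prop:families} by explicit
cubes. Curvature makes their vertices depend on $|A|$, to first order, through a
rational function that is not a polynomial.

\begin{proposition}\label{prop:curved}
For $X$ as in Theorem~\ref{thm:sharp}, there is $C>0$ such that a
$(3jk,\,k^j-1,\,e^{-Cj})$-family exists for all $j\ge1$ and $k\ge2$.
\end{proposition}

\begin{proof}
All constants in this proof are independent of $j$ and $k$.

\emph{Step 1: the cubes.} We use normal coordinates at an interior point of $X$ where
the curvature tensor $\mathrm{Rm}$ is nonzero. For small $v$, write the Hessian at $0$
of $\frac12F_m$, for $m=\frac13(\delta_v+\delta_{-v}+\delta_0)$, as $I+E(v)$. The
Hessian of $\frac12\dd(\cdot,v)^2$ at $0$ has the standard expansion
$I-\frac13\mathrm{Rm}(\cdot,v)v+O(|v|^3)$, so
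\[
 E(v)=-\tfrac29\mathrm{Rm}(\cdot,v)v+O(|v|^3).
\]
Thus $E(0)=0$, and $E(v)\ne0$ for some small $v$. By continuity of the eigenvalues,
there is $\kappa_0$ with $0<|\kappa_0|\le1/2$ such that every $\kappa$ between $0$ and
$\kappa_0$ is an eigenvalue of $E(v)$ for some $v$ in a fixed small ball.

For such a $\kappa$, choose $v$ and a unit eigenvector $u$. For small $\eta>0$,
consider the cube with
\[
 m_i^0=\delta_0,\qquad m_i^1=\tfrac13(\delta_v+\delta_{-v}+\delta_{\eta u}),
 \qquad i\in[j].
\]
Let $t=|A|/j$. When $\eta=0$, half the functional that defines $y_A$ has a critical
point at $0$, with Hessian $I+tE(v)$. For $\eta>0$ its gradient at $0$ is
$-t\eta u/3$. The implicit function theorem gives, uniformly in $t$ and $\kappa$,
\begin{equation}\label{eq:vertex}
 y_\emptyset=0,\qquad y_A=\frac\eta3\,\frac t{1+\kappa t}\,u+O(\eta^2).
\end{equation}
Put $t_l=l/j$. Our list consists of the $G=j$ cubes with $\kappa=\kappa_0t_i$,
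$i\in[j]$. We can take $U=3$, so the fields \eqref{eq:fS} have $3jk$ generators.

\emph{Step 2: detection.} For a vector $w$, put
\[
 W_l=\sum_{|A|=l}w_A,\qquad T=\sum_{l=1}^j|W_l|,\qquad
 \Psi(\kappa)=\sum_{l=1}^j\frac{W_l\,t_l}{1+\kappa t_l}.
\]
We claim that, for a suitable $\eta=e^{-Cj}$, every $w$ with $T>0$ and $|W_0|\le T$ is
$\eta^4$-detected.

Suppose that it is not. For each cube in the list, the function \eqref{eq:rule} is
$CT$-Lipschitz, because $y_A$ depends only on $|A|$. It has a minimizer within $\eta^4$
of $0$, so its value at $0$ exceeds its minimum by at most $C\eta^4T$. Compare this
value with those at $\pm\eta^2u$. By \eqref{eq:vertex} and the expansion
$\dd(x,y)^2-\dd(0,y)^2=-2\langle x,y\rangle+O(|x|^2)$, the differences are
$\mp\frac23\eta^3\Psi(\kappa)+O(\eta^4T)$. It follows that
\begin{equation}\label{eq:Psi}
 |\Psi(\kappa_0t_i)|\le C\eta T,\qquad i\in[j].
\end{equation}
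The function $P(\kappa)=\Psi(\kappa)\prod_{l=1}^j(1+\kappa t_l)$ is a polynomial of
degree less than $j$. Moreover, for $l\in[j]$,
\begin{equation}\label{eq:nodes}
 t_l\prod_{i\in[j]\setminus\{l\}}|t_l-t_i|=\frac{l!\,(j-l)!}{j^j}\ge(2e)^{-j}.
\end{equation}
By \eqref{eq:Psi}, \eqref{eq:nodes} and Lagrange interpolation at the points
$\kappa_0t_i$, the absolute values of the coefficients of $P$ add up to at most
$C^j\eta T$. Since $t_l\le1$, the same bound holds for the absolute value of
\[
 t_l^{j-1}P(-1/t_l)=W_l\,t_l\prod_{i\in[j]\setminus\{l\}}(t_l-t_i).
\]
Using \eqref{eq:nodes} again and summing over $l$, we get $T\le C^j\eta T$. This is
false when $\eta=e^{-C'j}$ with $C'$ large, and the claim follows.

\emph{Step 3: the probability of detection.} A selection $\mathcal S$ of at most
$k^j-1$ words omits some word $S^*$. For any weights, the vector \eqref{eq:w} satisfies
\[
 \sum_{l=0}^j(-1)^lW_l=\sum_{S\in\mathcal S}\lambda_S\prod_{i=1}^j(1-2\xi_{i,s_i}).
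\]
This polynomial has degree at most $j$. It has mean zero under $\PP^*$, because every
$S\in\mathcal S$ differs from $S^*$ in some position. By Lemma~\ref{lem:bonami}, it is
nonpositive with probability at least $9^{-j}/4$. On this event $W_0\le T$. Since
$\sum_{l=0}^jW_l=1$, we also have $W_0\ge1-T$. Hence $T>0$ and $|W_0|\le T$. By Step~2
and \eqref{eq:detect}, the squared error is at least
$\eta^8/(4j\cdot18^j)\ge e^{-Cj}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $j_l=2^l$. Put $k_l=2^{j_l}$ for the first row of the table. For the other two
rows, put $k_l=2\lceil j_l^{1/\alpha-1}\rceil$, where $\alpha=1$ in the last row. Apply
Lemma~\ref{lem:glue} to the corresponding families of Proposition~\ref{prop:curved},
with $R_l=\max(R,1)$ and $a_l=e^{-Bj_l}$ for a large constant $B$.

Write $K_l=3j_lk_l$. If $K_1+\dots+K_{l-1}\le N<K_1+\dots+K_l$ with $l\ge2$, then
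$d_N\le Ce^{-Bj_l}$ and $N\le6j_lk_l$. The last quantity is at most $6\cdot4^{j_l}$ for
the first row, and at most $24j_l^{1/\alpha}$ for the others. Thus $d_N$ has the
prescribed decay when $B$ is large enough.

If $k_{l-1}^{j_{l-1}}\le N+1<k_l^{j_l}$, then $\te_N\ge e^{-(B+C)j_l}$. In this range
$j_{l-1}\log k_{l-1}\le\log(N+1)$. For large $N$, this gives $j_l=2j_{l-1}\le CL(N)$ in
each of the three cases.
\end{proof}

\section{Conclusion}
For fields with values in a space satisfying \eqref{eq:H}, the Hilbert structure used
in \cite{DMP} is necessary for any transfer of algebraic rates. For regular analytic
balls with nonzero curvature, the loss can be described precisely. If a polynomial
number of freely chosen fields suffices to reach accuracy $\varepsilon$, then the
greedy algorithm reaches it with $\exp(O(\log^2(1/\varepsilon)))$ snapshots. In the
worst case, no selection of snapshots improves the order of this exponent.

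We have not determined the optimal rates for nonsmooth targets such as trees, where
Theorem~\ref{thm:dichotomy} only excludes algebraic ones. Targets that are not
geodesic, such as a sphere with its chordal distance, are also outside the scope of
our proofs.

\begin{thebibliography}{DDEL23}

\bibitem[AC11]{AC} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein
space}, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.

\bibitem[BCD+11]{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and
P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis
methods}, SIAM J. Math. Anal. \textbf{43} (2011), 1457--1472.

\bibitem[CD16]{CD} A.~Cohen and R.~DeVore, \emph{Kolmogorov widths under holomorphic
mappings}, IMA J. Numer. Anal. \textbf{36} (2016), 1--12.

\bibitem[DDEL23]{DDEL} M.~Dalery, G.~Dusson, V.~Ehrlacher and A.~Lozinski,
\emph{Nonlinear reduced basis using mixture Wasserstein barycenters: application to an
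eigenvalue problem inspired from quantum chemistry}, arXiv:2307.15423.

\bibitem[DFM23]{DFM} M.-H.~Do, J.~Feydy and O.~Mula, \emph{Approximation and structured
prediction with sparse Wasserstein barycenters}, arXiv:2302.05356.

\bibitem[DMP26]{DMP} G.~Dusson, C.~Marcati and M.~Penka, \emph{On the convergence of
greedy algorithms in one-dimensional Wasserstein space}, arXiv:2611.27086.

\bibitem[DPW13]{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk, \emph{Greedy algorithms
for reduced bases in Banach spaces}, Constr. Approx. \textbf{37} (2013), 455--466.

\bibitem[ELMV20]{ELMV} V.~Ehrlacher, D.~Lombardi, O.~Mula and F.-X.~Vialard,
\emph{Nonlinear model reduction on metric spaces. Application to one-dimensional
conservative PDEs in Wasserstein spaces}, ESAIM Math. Model. Numer. Anal. \textbf{54}
(2020), 2159--2197.

\bibitem[GHS15]{GHS} P.~Grohs, H.~Hardering and O.~Sander, \emph{Optimal a priori
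discretization error bounds for geodesic finite elements}, Found. Comput. Math.
\textbf{15} (2015), 1357--1411.

\bibitem[JZ26]{JZ} M.~Jacobs and B.~Zhou, \emph{The signed Wasserstein barycenter
problem}, arXiv:2602.05976.

\bibitem[Kar77]{Karcher} H.~Karcher, \emph{Riemannian center of mass and mollifier
smoothing}, Comm. Pure Appl. Math. \textbf{30} (1977), 509--541.

\bibitem[Kec95]{Kechris} A.~S.~Kechris, \emph{Classical descriptive set theory},
Springer, 1995.

\bibitem[O'D14]{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean functions},
Cambridge University Press, 2014.

\bibitem[Pen18]{Pennec} X.~Pennec, \emph{Barycentric subspace analysis on manifolds},
Ann. Statist. \textbf{46} (2018), 2711--2746.

\bibitem[Sch38]{Schoenberg} I.~J.~Schoenberg, \emph{Metric spaces and positive definite
functions}, Trans. Amer. Math. Soc. \textbf{44} (1938), 522--536.

\bibitem[Stu03]{Sturm} K.-T.~Sturm, \emph{Probability measures on metric spaces of
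nonpositive curvature}, Contemp. Math. \textbf{338} (2003), 357--390.

\bibitem[Tak11]{Takatsu} A.~Takatsu, \emph{Wasserstein geometry of Gaussian measures},
Osaka J. Math. \textbf{48} (2011), 1005--1026.

\bibitem[TVS25]{TVS} F.~Tornabene, M.~Veneroni and G.~Savar\'e, \emph{Generalized
Wasserstein barycenters}, Appl. Math. Optim. \textbf{92} (2025), article 68.

\bibitem[Whi59]{Whitney} H.~Whitney, \emph{On bounded functions with bounded $n$th
differences}, Proc. Amer. Math. Soc. \textbf{10} (1959), 480--481.

\end{thebibliography}

\appendix
\section{Polynomial dependence on the weights}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For a finitely supported probability measure $m$, let $V(m)=\min F_m$. This function
is concave, being a minimum of linear functions of $m$.

\emph{Step 1: $V$ is a polynomial.} Testing each functional at the barycenter of the
other gives
\[
 F_{m'-m}(b(m'))\le V(m')-V(m)\le F_{m'-m}(b(m)).
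\]
By hypothesis, $m\mapsto F_\nu(b(m))$ is continuous for $\nu\in\cM_0$. Hence
$V(m')-V(m)=\int_0^1F_{m'-m}(b(m+t(m'-m)))\,dt$, and $V$ is a polynomial of degree at
most $q$ on each simplex. These polynomials are compatible under enlargement of the
simplex, so they extend $V$ to $\cM_1$. For probability measures $m$, and for
$\nu\in\cM_0$ and $x\in X$, we have
\begin{equation}\label{eq:dV}
 \partial_\nu V(m)=F_\nu(b(m)),\qquad
 \dd(x,b(m))^2=V(m)+\partial_{\delta_x-m}V(m).
\end{equation}
By concavity, $Q_m(\nu,\nu')\coloneqq-\frac12\partial_\nu\partial_{\nu'}V(m)$ is a
positive semidefinite form on $\cM_0$ for every probability measure $m$. If
$\nu\in\cM_0$ satisfies $F_\nu\equiv0$, then $\partial_\nu V$ vanishes on every simplex,
and hence on $\cM_1$. In that case $V$ and its derivatives are invariant under
translation by $\nu$.

\emph{Step 2: $Q_\rho$ depends only on $b(\rho)$.} Fix a probability measure $\rho$.
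Put $z=b(\rho)$ and $\rho_s=(1-s)\rho+s\delta_z$, and write
\[
 Q_{\rho_s}=\sum_{i\ge0}s^iH_i .
\]
Here the $H_i$ are symmetric bilinear forms on $\cM_0$, with $H_0=Q_\rho$ and $H_i=0$
for $i>q$.

Let $\nu\in\cM_0$, and let $Y$ contain the supports of $\rho$ and $\nu$. Choose nodes
$m_l\in\Delta(Y)$ for polynomial interpolation of degree $q$, with Lagrange polynomials
$L_l$, and set
\[
 \mathcal I(m)\coloneqq\sum_lL_l(m)\,\delta_{b(m_l)}\in\cM_1 .
\]
By \eqref{eq:dV}, $m\mapsto\dd(x,b(m))^2$ is a polynomial of degree at most $q$ for every
$x\in X$. Hence $F_{\mathcal I(m)}=F_{\delta_{b(m)}}$ for $m\in\Delta(Y)$. For
$s\in[0,1]$, the measure $(1-s)m+s\delta_{b(m)}$ has barycenter $b(m)$. By
\eqref{eq:dV} and the translation invariance from Step~1,
\[
 \partial_{\nu'}V\bigl((1-s)m+s\,\mathcal I(m)\bigr)=\partial_{\nu'}V(m)
 \qquad\text{for all }\nu'\in\cM_0 .
\]
Both sides are polynomials in $m$. Differentiating at $m=\rho$ in the direction $\nu$,
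we obtain
\[
 Q_{\rho_s}(\nu-s\bar\nu,\nu')=Q_\rho(\nu,\nu'),\qquad
 \bar\nu\coloneqq\nu-\partial_\nu\mathcal I(\rho)\in\cM_0 .
\]
Comparing powers of $s$ gives $H_i(\nu,\cdot)=H_{i-1}(\bar\nu,\cdot)$ for all $i\ge1$.

Such a $\bar\nu$ exists for every $\nu$, so we can define $\nu_0=\nu$ and
$\nu_{i+1}=\overline{\nu_i}$. By symmetry of the forms,
\[
 H_i(\nu,\nu)=H_0(\nu_i,\nu),\qquad
 H_{2i}(\nu,\nu)=H_i(\nu_i,\nu)=H_0(\nu_i,\nu_i).
\]
The Cauchy--Schwarz inequality for $H_0$ yields
$H_i(\nu,\nu)^2\le H_{2i}(\nu,\nu)H_0(\nu,\nu)$. By downward induction, $H_i=0$ for
every $i\ge1$. Thus $Q_\rho=Q_{\delta_z}$.

\emph{Step 3: the variance identity.} Since $\partial_{\nu'}V(\rho_s)$ does not depend
on $s$, the measure $\delta_z-\rho$ lies in the kernel of $Q_\rho$. By Step~2 and
Lemma~\ref{lem:two}, for every $x\in X$,
\begin{equation}\label{eq:Q}
 Q_\rho(\delta_x-\rho,\delta_x-\rho)
 =Q_{\delta_z}(\delta_x-\delta_z,\delta_x-\delta_z)=\dd(x,b(\rho))^2 .
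\end{equation}
Let $\mu_t=\delta_x+t(\rho-\delta_x)$ and $v(t)=V(\mu_t)$. Applying \eqref{eq:Q} and
\eqref{eq:dV} to $\mu_t$, we find
\[
 -\tfrac12t^2v''(t)=\dd(x,b(\mu_t))^2=v(t)-tv'(t),\qquad t\in[0,1].
\]
The polynomial solutions of this equation are $v(t)=v_1t+v_2t^2$. Here
$v_1=v'(0)=F_\rho(x)$ and $v_1+v_2=V(\rho)$, while the equation at $t=1$ gives
$-v_2=\dd(x,b(\rho))^2$. Therefore
\begin{equation}\label{eq:variance}
 F_\rho(x)=V(\rho)+\dd(x,b(\rho))^2 .
\end{equation}

\emph{Step 4: the embedding.} Applying \eqref{eq:variance} twice gives, for finitely
supported probability measures $\rho$ and $\rho'$,
\[
 \iint\dd^2\,d\rho\,d\rho'=V(\rho)+V(\rho')+\dd(b(\rho),b(\rho'))^2 .
\]
With $\nu=\rho-\rho'$ it follows that
$\iint\dd^2\,d\nu\,d\nu=-2\,\dd(b(\rho),b(\rho'))^2\le0$. By scaling,
$\iint\dd^2\,d\nu\,d\nu\le0$ for all $\nu\in\cM_0$. By Schoenberg's theorem
\cite{Schoenberg}, this inequality implies that $X$ embeds isometrically into a Hilbert
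space. The image is convex because $X$ is geodesic, and closed because $X$ is complete.
\end{proof}

\end{document}
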